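\documentclass[final,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\test}{\mathrel{\underset{H_0}{\overset{H_1}{\gtrless}}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Derivation of Second-Order\\ Adaptive Subspace Detectors}
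\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the detection of a low-rank Gaussian signal in Gaussian noise of unknown covariance, when signal-free secondary data are available. The generalized likelihood ratio tests of Orlando, Ricci, and Scharf rest on one theorem, which maximizes the likelihood of two covariance matrices whose difference is positive semidefinite and of bounded rank. We give a short, self-contained proof of it. The constraints are preserved by congruence, so a maximizer satisfies one linear matrix equation. This equation says that a product of two Hermitian matrices is Hermitian. The factors therefore commute, and the problem becomes scalar. The proof uses no canonical form for the unknown matrices, no singular value decomposition, and no trace inequality of von Neumann type. It covers every rank bound and every number of primary measurements. The two accompanying theorems on an unknown scale between the channels follow from one monotone derivative.
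\end{abstract}

\section{Introduction}

Likelihood ratio detection from a primary channel and a signal-free secondary channel goes back to Kelly \cite{Kelly86}, whose signal enters the mean of the measurements. Signals that enter the covariance matrix instead, called {\em second-order} signals, were considered in \cite{Ricci-Scharf,BCCRV}. In \cite{ORS}, Orlando, Ricci, and Scharf derived generalized likelihood ratio tests (GLRTs) for subspace signals of both kinds. Their four second-order detectors depend on \cite[Theorems 3 and 4]{ORS}, which together we call the {\em main theorem}. It gives in closed form the maximum likelihood (ML) fit of two covariance matrices whose difference is positive semidefinite of rank at most $r$.

The same maximization has a longer history in statistics. For real data, it was solved without the rank constraint by Klotz and Putter \cite{KlotzPutter}, and with it in \cite{SchottSaw,AmemiyaFuller,AAO}. Rao \cite{Rao} studied related hypotheses with an unknown scale, and Zhao, Krishnaiah, and Bai \cite{ZKB} treated complex data in order to estimate the number of signals.

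Three lines of argument should be mentioned.\footnote{The older statistical papers and \cite{Ioffe} are described from recollection, and their proofs were not re-examined for this paper. None of their results is used below.} The first is that of Anderson, Anderson, and Olkin \cite{AAO} and of \cite{ORS}. The two unknown matrices are jointly diagonalized, as are the two sample matrices. The matrix linking the two bases is then replaced by its singular value decomposition, and the two unitary factors are removed by the trace inequality of von Neumann and Mirsky \cite{Mirsky}. The same inequality serves for a one-sample problem in the recent paper \cite{AOR}. The second line, found in \cite{Rao} and sketched by Ioffe \cite{Ioffe}, also diagonalizes the unknown pair, and then differentiates with respect to the diagonalizing matrix. The resulting equations decouple only directions with distinct generalized eigenvalues, so a complete proof must also deal with ties, which the rank constraint forces when $r\le N-2$. The third line is convex duality \cite{CalvinDykstra}, which handles the order constraint but not the nonconvex rank constraint.

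The purpose of this paper is to prove the main theorem with less machinery. We whiten by the secondary data and leave the two unknown precision matrices, $\bX$ and $\bY$, unfactored. If $\bT$ is the whitened primary sample matrix and $K$ is the total number of measurements, one derivative shows that a maximizer satisfies
\[
\bX\bT+\bY=K\bI_N .
\]
Hence $\bX\bT$ is Hermitian, and the three matrices commute. The same equation also evaluates the trace terms of the likelihood and eliminates half of the remaining scalar unknowns.

The formulas so obtained are those of \cite{ORS} and its predecessors. The displayed equation is a coordinate-free form of the likelihood equations of the second line of argument. Deducing commutation from stationarity is also a familiar device in one-sample problems, see for instance \cite[Appendix B]{Isotropy}. Our contribution is to choose variables in which this device does all the matrix work of the constrained two-sample problem, with no separate treatment of repeated eigenvalues, singular data, or active constraints.

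\subsection{A preview of the paper}
The results correspond to those of \cite{ORS}, numbered as in its arXiv version, in the following way.
\begin{itemize}
\item {\em Unknown subspace, known scale.} Theorem \ref{th:main} is the main theorem. It contains \cite[Theorems 3 and 4]{ORS}, without the restriction $r\le K_P\le N$ of the former.
\item {\em Unknown subspace, unknown scale.} Theorem \ref{th:scale} maximizes over the scale, and Corollary \ref{cor:US} recovers \cite[Theorem 5]{ORS}.
\item {\em Known subspace, unknown scale.} Corollary \ref{cor:KS} recovers \cite[Theorem 6]{ORS}, and adds that the stationary point is always unique.
\end{itemize}
The first-order detectors of \cite{ORS} do not use the main theorem and are not considered.

\subsection{Notation}
We keep the symbols of \cite{ORS} where possible. Matrices are bold capitals, $(\cdot)^\dag$ is the conjugate transpose, $\tr$ is the trace, and $\bI_N$ is the identity of order $N$. For Hermitian matrices, $\bA\preceq\bB$ means that $\bB-\bA$ is positive semidefinite, and $\bA\prec\bB$ that it is positive definite. We abbreviate $\diag(a_1,\ldots,a_N)$ to $\diag(a_i)$.

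\section{The Second-Order Problem in Adaptive Subspace Detection}

Let $\bZ_P\in\C^{N\times K_P}$ and $\bZ_S\in\C^{N\times K_S}$ hold the primary and secondary measurements, with $K_P\ge1$ and $K_S\ge N$, and put $K=K_P+K_S$.

\subsection{Second-order model}
The $K$ columns are independent, zero-mean, circular complex Gaussian vectors. Secondary columns have covariance $\gamma\bR$, where $\bR\succ\bzero$ is unknown and $\gamma>0$. Primary columns have covariance $\bR$ under the hypothesis $H_0$ and $\bR+\tilde{\bR}_s$ under the alternative $H_1$. Here $\tilde{\bR}_s=\bH\bR_s\bH^\dag$, the columns of $\bH\in\C^{N\times r}$ are an orthonormal basis of the signal subspace $\langle\bH\rangle$, and $\bR_s\succeq\bzero$ is unknown. When only the dimension of $\langle\bH\rangle$ is known, the parameter set is
\begin{equation}
\bR\succ\bzero,\qquad \tilde{\bR}_s\succeq\bzero,\qquad \rank\tilde{\bR}_s\le r .
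\label{eq:constraints}
\end{equation}
We allow $0\le r\le N$, so that $H_0$ is the case $r=0$.

\subsection{Important statistics}
The data enter through the following matrices.
\begin{itemize}
\item $\bS_P=\bZ_P\bZ_P^\dag$ and $\bS_S=\bZ_S\bZ_S^\dag$. With probability one, $\bS_S\succ\bzero$ and $\rank\bS_P=\min(K_P,N)$.
\item $\bT_P=\bS_S^{-1/2}\bS_P\bS_S^{-1/2}=\bV\diag(\gamma_i)\bV^\dag$, where $\bV$ is unitary and $\gamma_1\ge\cdots\ge\gamma_N\ge0$.
\end{itemize}
In these terms the log-likelihood is
\begin{align}
L&(\bR,\tilde{\bR}_s,\gamma)=-NK\log\pi-NK_S\log\gamma \nonumber\\
&-K_P\log\det(\bR+\tilde{\bR}_s)-\tr\big[(\bR+\tilde{\bR}_s)^{-1}\bS_P\big] \nonumber\\
&-K_S\log\det\bR-\gamma^{-1}\tr\big[\bR^{-1}\bS_S\big].
\label{eq:L}
\end{align}

\section{Second-order detectors: derivations}

\subsection{Unknown subspace $\langle\bH\rangle$ of known dimension, known $\gamma$}
\label{sec:main}

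In this subsection $\bS_P\succeq\bzero$ and $\bS_S\succ\bzero$ are arbitrary. Put $\bT=\gamma\bT_P$, with eigenvalues $t_i=\gamma\gamma_i$, and take as unknowns the whitened precision matrices
\begin{equation}
\begin{aligned}
\bX&=\gamma^{-1}\bS_S^{1/2}(\bR+\tilde{\bR}_s)^{-1}\bS_S^{1/2},\\
\bY&=\gamma^{-1}\bS_S^{1/2}\bR^{-1}\bS_S^{1/2}.
\end{aligned}
\label{eq:XY}
\end{equation}
Inversion reverses the order of positive definite matrices. It also preserves the rank of their difference, because $\bB^{-1}-\bA^{-1}=\bB^{-1}(\bA-\bB)\bA^{-1}$. Thus \eqref{eq:XY} maps the set \eqref{eq:constraints} bijectively onto
\[
\cF=\{(\bX,\bY):\ \bzero\prec\bX\preceq\bY,\ \rank(\bY-\bX)\le r\},
\]
and
\begin{equation}
L=F(\bX,\bY)+NK_P\log\gamma-K\log\det(\pi\bS_S),
\label{eq:LF}
\end{equation}
where
\[
F(\bX,\bY)=K_P\log\det\bX+K_S\log\det\bY-\tr(\bX\bT+\bY).
\]

\subsubsection{A maximizer exists}
Let $y_1,\ldots,y_N$ be the eigenvalues of $\bY$. Since $\tr(\bX\bT)\ge0$,
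\[
F(\bX,\bY)\le K_P\log\frac{\det\bX}{\det\bY}+\sum_{i=1}^N(K\log y_i-y_i).
\]
Each of the $N+1$ terms on the right is bounded above on $\cF$, the first by zero. Hence each is also bounded below on the subset of $\cF$ where $F\ge F(\bI_N,\bI_N)$. On this subset the $y_i$ therefore stay in a compact subinterval of $(0,\infty)$, the matrix $\bX\preceq\bY$ is bounded, and $\det\bX$ is bounded away from zero. The order and rank constraints are closed and $F$ is continuous, so the subset is compact. Thus $F$ attains its maximum over $\cF$, at a pair that we denote from now on by $(\bX,\bY)$.

\subsubsection{The maximizer satisfies a linear equation}
Let $\bE\in\C^{N\times N}$ and $\bG=\bI_N+\epsilon\bE$. For small real $\epsilon$ of either sign, $\bG$ is invertible, so $(\bG\bX\bG^\dag,\bG\bY\bG^\dag)\in\cF$. Using $\det\bG=1+\epsilon\tr\bE+O(\epsilon^2)$, we get
\begin{align*}
0&=\frac{d}{d\epsilon}F(\bG\bX\bG^\dag,\bG\bY\bG^\dag)\Big|_{\epsilon=0}\\
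&=2\re\tr\big[\bE(K\bI_N-\bX\bT-\bY)\big].
\end{align*}
The choice $\bE=(K\bI_N-\bX\bT-\bY)^\dag$ gives
\begin{equation}
\bX\bT+\bY=K\bI_N .
\label{eq:key}
\end{equation}

\subsubsection{The problem is scalar}
By \eqref{eq:key}, $\bX\bT$ is Hermitian, that is, $\bX\bT=\bT\bX$. So $\bT$ and $\bX$ have a common orthonormal eigenbasis, which by \eqref{eq:key} also diagonalizes $\bY$. Let $t_i$, $x_i$, $y_i$ be the three eigenvalues on the $i$th basis vector, and put $\lambda_i=y_i/x_i$. Membership in $\cF$ says that
\begin{equation}
\lambda_i\ge1\ \text{ for all } i,\qquad \#\{i:\lambda_i>1\}\le r,
\label{eq:adm}
\end{equation}
while \eqref{eq:key} says that $x_i=K/(t_i+\lambda_i)$. The trace term of $F$ equals $NK$, and therefore
\begin{equation}
F(\bX,\bY)=\sum_{i=1}^N\phi(t_i,\lambda_i)-NK,
\label{eq:scalar}
\end{equation}
where
\[
\phi(t,\lambda)=K\log\frac{K}{t+\lambda}+K_S\log\lambda .
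\]
Conversely, for any $\lambda_i$ satisfying \eqref{eq:adm}, the pair
\begin{equation}
\Big(\bV\diag\Big(\frac{K}{t_i+\lambda_i}\Big)\bV^\dag,\ 
\bV\diag\Big(\frac{K\lambda_i}{t_i+\lambda_i}\Big)\bV^\dag\Big)
\label{eq:pair}
\end{equation}
lies in $\cF$ and gives $F$ the value on the right of \eqref{eq:scalar}. It only remains to maximize that sum under \eqref{eq:adm}, which yields the main theorem.

\begin{theorem}
\label{th:main}
Let $\bS_P\succeq\bzero$, $\bS_S\succ\bzero$, $K_P,K_S,\gamma>0$, and $0\le r\le N$. Define
\begin{equation}
\widehat{\lambda}_i=
\begin{cases}
\max(K_S\gamma\gamma_i/K_P,\,1), & i\le r,\\
1, & i>r.
\end{cases}
\label{eq:lambda}
\end{equation}
The maximum of \eqref{eq:L} over the set \eqref{eq:constraints} is
\begin{align}
\widehat{L}_r(\gamma)={}&-NK\log(e\pi)-NK_S\log\gamma-K\log\det\bS_S \nonumber\\
&+\sum_{i=1}^N\Big[K\log\frac{\gamma K}{\gamma\gamma_i+\widehat{\lambda}_i}+K_S\log\widehat{\lambda}_i\Big].
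\label{eq:max}
\end{align}
It is attained at $\bR=\widehat{\bM}\widehat{\bM}^\dag$ and $\tilde{\bR}_s=\widehat{\bM}(\widehat{\bLambda}-\bI_N)\widehat{\bM}^\dag$, where $\widehat{\bLambda}=\diag(\widehat{\lambda}_i)$ and
\[
\widehat{\bM}=\bS_S^{1/2}\,\bV\diag\Big(\frac{\gamma\gamma_i+\widehat{\lambda}_i}{\gamma K\widehat{\lambda}_i}\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
The remaining scalar step is in Appendix \ref{app:main}.
\end{proof}

To compare with \cite{ORS}, note that $K\log\det\bS_S$ is written there as $2K\log|\det\bK|$, with $\bK=\bS_S^{1/2}\bV$. If $\gamma\gamma_r<K_P/K_S$, then $\widehat{\lambda}_i=1$ for all $i\ge r$, and \eqref{eq:max} is the first formula of \cite[Theorem 3]{ORS}. Otherwise, for each $i\le r$ the summand in \eqref{eq:max} equals
\[
K\log\frac{K_P}{\gamma_i}+K_S\log\frac{K_S\gamma\gamma_i}{K_P},
\]
which gives the second formula. The case $r=N$, with the ML estimates above, is \cite[Theorem 4]{ORS}, whose objective is $L+NK\log\pi$.

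The GLRT for a known scale, with threshold $\eta$, is therefore
\[
\widehat{L}_r(\gamma)-\widehat{L}_0(\gamma)
=\sum_{i=1}^r\log\frac{(\gamma\gamma_i+1)^K\,\widehat{\lambda}_i^{K_S}}{(\gamma\gamma_i+\widehat{\lambda}_i)^K}\test\eta .
\]

\subsection{Unknown subspace $\langle\bH\rangle$ of known dimension, unknown $\gamma$}

We now maximize \eqref{eq:max} over $\gamma$. To cover the known subspace at the same time, we drop the ordering of the eigenvalues. Given $a_1,\ldots,a_r>0$ and $a_{r+1},\ldots,a_N\ge0$, let
\begin{equation}
\psi(\gamma)=\sum_{i=1}^N\big[K_P\log\gamma+\phi(\gamma a_i,\widehat{\lambda}_i)\big],
\label{eq:psi}
\end{equation}
where $\widehat{\lambda}_i$ is given by \eqref{eq:lambda} with $a_i$ in place of $\gamma_i$. When $a_i=\gamma_i$, the functions $\psi$ and $\widehat{L}_r$ differ by a constant. Put $\gamma_c=\max_{i\le r}K_P/(K_Sa_i)$, with $\gamma_c=0$ if $r=0$.

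\begin{theorem}
\label{th:scale}
Suppose that exactly $m$ of $a_{r+1},\ldots,a_N$ are positive and that $mK>(N-r)K_P$. Then the equation
\begin{equation}
\sum_{i=r+1}^N\frac{K}{1+\gamma a_i}=(N-r)K_S
\label{eq:root}
\end{equation}
has a unique positive root $\gamma^*$. The function $\psi$ has exactly one stationary point $\widehat{\gamma}$ on $(0,\infty)$, which is its global maximizer. If $\gamma^*\ge\gamma_c$, then $\widehat{\gamma}=\gamma^*$. Otherwise $\gamma^*<\widehat{\gamma}<\gamma_c$.
\end{theorem}

\begin{proof}
The argument is given in Appendix \ref{app:scale}.
\end{proof}

\begin{corollary}
\label{cor:US}
Let $1\le r<K_P\le N$, $\rank\bS_P=K_P$, and $(K_P-r)K_S>(N-K_P)K_P$. Then $\widehat{L}_r$ is maximized at the unique positive root of
\[
\sum_{i=r+1}^{K_P}\frac{K}{1+\gamma\gamma_i}=(K_P-r)K_S-(N-K_P)K_P ,
\]
and this root is at least $K_P/(K_S\gamma_r)$.
\end{corollary}

\begin{proof}
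Take $a_i=\gamma_i$, so that $m=K_P-r$ and $\gamma_c=K_P/(K_S\gamma_r)$. The assumed inequality is equivalent to $mK>(N-r)K_P$. The displayed equation is \eqref{eq:root}, since $\gamma_i=0$ for $i>K_P$. At $\gamma=\gamma_c$, each term on the left of \eqref{eq:root} is at least $K_S$, because $\gamma_i\le\gamma_r$. That side decreases in $\gamma$, so $\gamma^*\ge\gamma_c$.
\end{proof}

The hypothesis of Theorem \ref{th:scale} also holds, with probability one, in two other cases. If $r<N<K_P$, then $m=N-r$ and $K>K_P$. Under $H_0$, we have $r=0$, $m=\min(K_P,N)$, and $K>\max(K_P,N)$. Writing $\widehat{\gamma}_{H_1}$ and $\widehat{\gamma}_{H_0}$ for the maximizers under the two hypotheses, the GLRT for an unknown scale is
\[
\widehat{L}_r(\widehat{\gamma}_{H_1})-\widehat{L}_0(\widehat{\gamma}_{H_0})\test\eta .
\]

\subsection{Known subspace $\langle\bH\rangle$, unknown $\gamma$}

For a known subspace, \cite{ORS} proceeds by alternating maximization. Its covariance step is Theorem \ref{th:main} for $r\times r$ matrices without a rank constraint. Its scale step maximizes
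\begin{align*}
f(\gamma)={}&-K\sum_{i=1}^{N-r}\log\Big(\frac1\gamma+\delta_i\Big)-NK_S\log\gamma\\
&+\sum_{i=1}^r\Big[K\log\frac{\gamma K}{\gamma\mu_i+\widehat{\lambda}_i}+K_S\log\widehat{\lambda}_i\Big],
\end{align*}
where $\widehat{\lambda}_i=\max(K_S\gamma\mu_i/K_P,1)$. The numbers $\mu_i$ (called $\gamma_i$ in \cite{ORS}) and $\delta_i\ge0$ are eigenvalues of two whitened sample matrices. In the setting of \cite[Theorem 6]{ORS}, $\mu_1\ge\cdots\ge\mu_r>0$ and exactly $\min(K_P,N-r)$ of the $\delta_i$ are positive. That theorem presupposes $r<N$, since its equation reads $0=0$ when $r=N$.

\begin{corollary}
\label{cor:KS}
In this setting, the equation
\[
\sum_{i=1}^{N-r}\frac{1}{1+\gamma\delta_i}=\frac{(N-r)K_S}{K}
\]
has a unique positive root $\gamma^*$, and $f$ has a unique stationary point, which is its global maximizer. This point is $\gamma^*$ if $\gamma^*\ge K_P/(K_S\mu_r)$. Otherwise it lies strictly between $\gamma^*$ and $K_P/(K_S\mu_r)$.
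\end{corollary}

\begin{proof}
Take $(a_1,\ldots,a_N)=(\mu_1,\ldots,\mu_r,\delta_1,\ldots,\delta_{N-r})$. Then $f=\psi-(N-r)K\log K$ and $m=\min(K_P,N-r)$. Since $K>\max(K_P,N-r)$, we have $mK>(N-r)K_P$, and Theorem \ref{th:scale} applies.
\end{proof}

\section{Conclusions}

The order and rank constraints of the second-order model are both invariant under congruence. Differentiating along congruences therefore needs no multipliers, and it gives the linear equation \eqref{eq:key}. This equation replaces the joint factorization of the unknown matrices, the singular value decomposition, the two uses of the trace inequality, and the maximization over singular values in \cite{ORS}. What is left is scalar, and two monotonicity arguments replace the case analyses in the three appendices of \cite{ORS}. The second of them also shows that the scale step of the known-subspace detector has a single stationary point, which can be found by bisection.

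\appendices

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

By Section \ref{sec:main}, we must maximize $\sum_i\phi(t_i,\lambda_i)$ under \eqref{eq:adm}. Since
\[
\frac{\partial\phi}{\partial\lambda}=\frac{K_St-K_P\lambda}{\lambda(t+\lambda)},
\]
the maximum of $\phi(t,\lambda)$ over $\lambda\ge1$ is at $\lambda=\max(K_St/K_P,1)$. It exceeds $\phi(t,1)$ by
\[
g(t)=\max_{\lambda\ge1}\Big[K\log\frac{t+1}{t+\lambda}+K_S\log\lambda\Big]\ge0 .
\]
For each $\lambda\ge1$ the bracket is nondecreasing in $t\ge0$, so $g$ is nondecreasing too. As $t_1\ge\cdots\ge t_N$ and at most $r$ of the $\lambda_i$ differ from one,
\[
\sum_{i=1}^N\big[\phi(t_i,\lambda_i)-\phi(t_i,1)\big]
\le\sum_{i:\,\lambda_i>1}g(t_i)\le\sum_{i=1}^r g(t_i),
\]
with equality throughout for $\lambda_i=\widehat{\lambda}_i$. Substituting these values into \eqref{eq:scalar} and \eqref{eq:LF} gives \eqref{eq:max}. Substituting them into \eqref{eq:pair} and inverting \eqref{eq:XY} gives $\bR=\widehat{\bM}\widehat{\bM}^\dag$ and $\bR+\tilde{\bR}_s=\widehat{\bM}\widehat{\bLambda}\widehat{\bM}^\dag$. \qed

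\section{Proof of Theorem \ref{th:scale}}
\label{app:scale}

Let $q(t)=K/(1+t)-K_S$. On $[0,\infty)$ this function decreases strictly from $K_P$ toward $-K_S$, and it vanishes at $t=K_P/K_S$. While $\widehat{\lambda}_i=1$, the $i$th summand of \eqref{eq:psi} has derivative $q(\gamma a_i)/\gamma$. For $i\le r$, the summand is constant once $\gamma a_i\ge K_P/K_S$, that is, from the point where this derivative vanishes. Hence $\psi$ is continuously differentiable and $\gamma\psi'(\gamma)=Q_1(\gamma)+Q_2(\gamma)$, where
\[
Q_1(\gamma)=\sum_{i\le r}\max\big(q(\gamma a_i),0\big),\qquad
Q_2(\gamma)=\sum_{i>r}q(\gamma a_i).
\]
The function $Q_1$ is nonincreasing, positive for $\gamma<\gamma_c$, and zero for $\gamma\ge\gamma_c$. The hypothesis forces $m\ge1$, so $Q_2$ decreases strictly from $(N-r)K_P>0$ to $(N-r)K_P-mK<0$. Its unique zero is the root $\gamma^*$ of \eqref{eq:root}.

Thus $Q_1+Q_2$ is continuous and strictly decreasing. If $\gamma^*\ge\gamma_c$, it vanishes at $\gamma^*$. If $\gamma^*<\gamma_c$, it is positive at $\gamma^*$ and negative at $\gamma_c$. In either case $\psi'$ has exactly one zero, located as stated, at which it passes from positive to negative. \qed

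\end{document}
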